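\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prb}{Problem}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\square$\end{trivlist}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Cost of Removing Bad Users Truthfully in Crowd-sourcing Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a reverse auction in which a platform with a monotone submodular value function hires among $n$ users with private costs. A winner is \emph{bad} if it is paid more than its marginal value to the other winners. The greedy auction stops only when no rejected user is worth its bid, but it leaves bad users. We ask how much of this stopping guarantee survives their removal. Call an auction \emph{$\alpha$-settled} if it is individually rational, has no bad users, and rejects no user whose marginal value exceeds $\alpha$ times its bid. The VCG auction attains $\alpha=1$. So does non-truthful local search, in polynomial time when values and bids are polynomially bounded integers.

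We show that for deterministic truthful auctions making polynomially many value queries, the best $\alpha$ lies between $\Omega(n/\log^2 n)$ and $n$, even on such integer instances. Auctions that are truthful in expectation and $\alpha$-settled on every run need $\alpha=\Omega(n/\log^4 n)$, on instances with quasi-polynomial values. For explicitly listed unit-value tasks, each performed by at most two users, a deterministic polynomial-time truthful auction cannot attain $\alpha=1$ unless $\mathrm{P}=\mathrm{NP}$, nor $\alpha=n^{1/2-\epsilon}$ under the planted clique conjecture.
\end{abstract}

\section{Introduction}

A crowd-sourcing platform buys sensing tasks from users whose abilities overlap. What a user is worth therefore depends on who else is hired. A user who looks valuable when selected may be worthless once the auction has ended.

The standard truthful auction for this setting is M-Sensing \cite{Yang}. It adds users greedily until no rejected user has a marginal value above its bid, and it never revisits a choice. Subramanian, Kanth and Vaze \cite{SKV} noticed that this wastes money. Their algorithm SMART refines the greedy set and ends with a \emph{bad user removal} phase, which dismisses winners whose payments are not covered by their marginal values. The goal is natural, since a platform would like to cancel its contract with any such winner. However, SMART as specified in \cite{SKV} is not truthful. We give a three-user example in Section~\ref{sec:example}.

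In this paper, we ask whether any efficient truthful auction can remove the bad users and keep the stopping guarantee of the greedy rule, at least approximately. We call an individually rational auction \emph{$\alpha$-settled} if it has no bad users and no rejected user has a marginal value above $\alpha$ times its bid. Values are monotone and submodular throughout.

Each requirement alone is the only thing in the way. Without efficiency, the VCG auction \cite{Vickrey} is $1$-settled. Without truthfulness, local search is $1$-settled, and it is efficient when values and bids are polynomially bounded integers. If bad users are tolerated, M-Sensing does everything else. When all the requirements are imposed, almost nothing of the stopping guarantee is left.

\begin{itemize}
\item A simple descending auction is truthful, efficient and $n$-settled (Theorem~\ref{thm:upper}).
\item A deterministic truthful $\alpha$-settled auction that makes $q$ value queries has $\alpha=\Omega(n/(\log n\log(qn)))$, even when values and bids are integers at most $n^{12}$ (Theorem~\ref{thm:det}). For polynomial $q$, the descending auction is thus optimal up to a factor $O(\log^2 n)$.
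\item If the auction is truthful in expectation and $\alpha$-settled on every run, then $\alpha=\Omega(n/(\log n\log(qn))^2)$. Here our instances have values $n^{O(\log(qn))}$ (Theorem~\ref{thm:rand}).
\item Suppose that tasks are listed explicitly, have unit value, and are each performed by at most two users. For deterministic truthful auctions, $\alpha=1$ is NP-hard, and $\alpha=n^{1/2-\epsilon}$ is impossible in polynomial time under the planted clique conjecture (Theorems~\ref{thm:np} and~\ref{thm:pc}).
\end{itemize}

The proofs rest on one observation. A user who wins with a high bid must still be paid that much after lowering the bid. If there are no bad users, the platform must then still choose a set in which this user is very valuable. We build instances in which certain users are very valuable only when the outcome solves a hard search problem. At one bid profile the bids spell out a solution, and every settled outcome has to use it. We then lower these bids one at a time. The hint disappears, but the auction must go on producing a solution.

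In prior work, Deng \emph{et al.} \cite{Deng} turn greedy algorithms for submodular procurement into truthful and profitable auctions with bi-criteria welfare guarantees. Profitability compares the total payment with the total value, and is weaker than having no bad users. Bikhchandani and Mishra \cite{BM} study participation constraints of the latter kind in job matching and relate them to submodularity. Their auction is VCG. Full stability in the job market of Kelso and Crawford \cite{KC} is compatible with truthfulness only under gross substitutes \cite{BIK}, and approximate stability has been studied in \cite{KI}. Being $1$-settled is much weaker than full stability, and our obstacle is purely computational. For vertex cover, Elkind, Goldberg and Goldberg \cite{EGG} give a local clean-up step that does preserve truthfulness. Emek and Shpiro \cite{ES} prove a lower bound for a restricted class of local search mechanisms in barter exchange.

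Computational gaps between truthful and non-truthful algorithms are well known when agents have many private parameters, for example \cite{Dobzinski}. With one parameter, as here, the closest results concern black-box transformations that must preserve the welfare of a given algorithm \cite{CIL,PS,BHL}. Our bounds are for a fixed task and apply to every mechanism in the stated models, however it is designed. To our knowledge, no bound on the trade-off studied here was known.

We borrow several ideas. Comparing a profile that reveals a hidden solution with one that does not is the approach of Chawla, Immorlica and Lucier \cite{CIL}. Hiding a random set from value queries is a standard technique \cite{FMV,SF}. Gadgets with geometrically scaled weights are common in the complexity of local search \cite{SY}. The property of planted independent sets that we use is close to the one used by Angelidakis \emph{et al.} \cite{AABCD}.

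\section{System Model}

Let $U=\{1,\ldots,n\}$ be the set of users. The platform has a value function $v$ on subsets of $U$ that is non-decreasing and submodular, with $v(\emptyset)=0$. We write $v_i(S)=v(S\cup\{i\})-v(S)$. A \emph{value query} returns $v(S)$ for a chosen set $S$. In the \emph{linear} case, each user $i$ performs a listed set $\tau_i$ of tasks, and $v(S)$ is the total value of the tasks in $\bigcup_{i\in S}\tau_i$.

User $i$ has a private cost $c_i\ge0$ and submits a bid $b_i\ge 0$. The mechanism selects a set $T$ of winners and pays $p_i$ to each $i\in T$. A winner has utility $p_i-c_i$. A loser is paid nothing and has utility zero. A deterministic mechanism is \emph{truthful} if bidding $c_i$ maximizes the utility of $i$, whatever the other bids are. A randomized mechanism is \emph{truthful in expectation} if the same holds for expected utility.

For $\alpha\ge1$, an outcome is \emph{$\alpha$-settled} if it has the following three properties.
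\begin{itemize}
\item \emph{Individual rationality:} $p_i\ge b_i$ for all $i\in T$.
\item \emph{No bad users:} $p_i\le v_i(T\setminus\{i\})$ for all $i\in T$.
\item \emph{$\alpha$-saturation:} $v_j(T)\le\alpha b_j$ for all $j\notin T$.
\end{itemize}
A mechanism is $\alpha$-settled if every outcome it produces is. Such a mechanism is profitable, since submodularity gives $\sum_{i\in T}v_i(T\setminus\{i\})\le v(T)$.

\begin{prb}
Find the smallest $\alpha$ for which a computationally efficient truthful mechanism can be $\alpha$-settled.
\end{prb}

We check the two benchmarks from the introduction. VCG selects a set $T$ maximizing $v(T)-\sum_{i\in T}b_i$, so it is $1$-saturated. It pays a winner $i$ its bid plus the drop in this maximum when $i$ is excluded. The set $T\setminus\{i\}$ remains available, so the payment is at most $v_i(T\setminus\{i\})$.

Local search starts from the empty set, adds or drops one user whenever this increases $v(T)-\sum_{i\in T}b_i$, and pays each winner its bid. Its outcome is $1$-settled. With integer values and bids it stops within $v(U)$ steps.

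\section{Truthful Bad User Removal}

\subsection{Design of the Mechanism}

The following mechanism is a deferred-acceptance auction in the sense of Milgrom and Segal \cite{MS}. It supplies the upper bound against which our lower bounds are measured.

\begin{center}
\begin{tabular}{r l}
\hline
& \textbf{Descending Removal}\\
\hline
1 & $T\leftarrow U$\\
2 & Sort users by decreasing bid, ties by index\\
3 & \textbf{for} each user $i$ in this order do\\
4 & \quad \textbf{if} $v_i(T\setminus\{i\})<b_i$ then $T\leftarrow T\setminus\{i\}$\\
5 & Pay each $i\in T$ according to \eqref{eq:pay}\\
\hline
\end{tabular}
\end{center}

For a winner $i$, let $j_1,\ldots,j_{n-1}$ be the other users in sorted order. Let $T_k$ be the current set after $j_1,\ldots,j_k$ have been examined, in the run where $i$ is never removed. With $b_{j_0}=\infty$, the payment is
\begin{equation}\label{eq:pay}
p_i=\max_{0\le k\le n-1}\min\{b_{j_k},\,v_i(T_k\setminus\{i\})\}.
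\end{equation}

\subsection{Walk Through Example}\label{sec:example}

Take four tasks $t_1,\ldots,t_4$ with values $4,10,10,3$. Three users have $\tau_1=\{t_2,t_3\}$, $\tau_2=\{t_1,t_2\}$ and $\tau_3=\{t_3,t_4\}$, and their costs are $3,1,2$. We use the notation of \cite{SKV} for the steps of SMART.

\begin{itemize}
\item \emph{M-Sensing} selects users $1,2,3$ in this order. User~$1$ is paid $7$ and has marginal value zero, so it is bad.
\item \emph{SMART with true bids} screens the same set and removes user~$1$. User~$3$ stays. It is paid at most its entry payment $\beta_3\le3$, so its utility is at most $1$.
\item \emph{SMART when user $3$ bids $4$} screens only $\{1,2\}$. Then $\gamma_1=10-13+4=1$, which is below $b_1=3$ and $\beta_1=7$, so user~$3$ replaces user~$1$. It is paid $\gamma_3=13-10+3=6$ and survives bad user removal. Its utility is $4$. Hence SMART is not truthful.
\item \emph{Descending Removal} removes user~$1$, and pays $4$ to user~$2$ and $3$ to user~$3$.
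\end{itemize}

\subsection{Properties of the Algorithm}

\begin{thm}\label{thm:upper}
Descending Removal is truthful and $n$-settled. It runs in polynomial time with $O(n^2)$ value queries.
\end{thm}

\begin{proof}
The running time is clear. The right side of \eqref{eq:pay} does not depend on $b_i$. By submodularity, $v_i(T_k\setminus\{i\})$ is non-decreasing in $k$.

Suppose that $i$ wins with bid $z$ and is examined after exactly $k$ others. Then $z\le b_{j_k}$ and $z\le v_i(T_k\setminus\{i\})$, so $z\le p_i$. Conversely, let $z<p_i$ and let $k$ attain the maximum in \eqref{eq:pay}. Then $i$ is examined after at least $k$ others, and it survives. So $p_i$ is the critical bid of $i$, which gives truthfulness and individual rationality \cite{Myerson}. For a winner we have $T_{n-1}=T$, and hence $p_i\le v_i(T\setminus\{i\})$.

Let $j$ be a loser, and let $T'$ be the current set just before its removal. Each removal from then on lowers $v$ by less than the bid of the removed user, which is at most $b_j$. Therefore $v_j(T)\le v(T')-v(T)\le nb_j$.
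\end{proof}

\subsection{Discussion}

The factor $n$ arises because a user rejected early becomes valuable again after many later removals. It is tempting to take such a user back. The next section shows that no efficient and truthful way of doing so gains more than a polylogarithmic factor.

\section{General Value Functions}

\subsection{Loss Functions}

It is convenient to describe an outcome by its set of losers $Z=U\setminus T$. A \emph{loss function} is a non-decreasing supermodular set function $d$ with $d(\emptyset)=0$. Every loss function defines a value function
\[
v(T)=d(U)-d(U\setminus T).
\]
The \emph{load} of user $i$ in an outcome is
\[
\lambda_i=d(Z\cup\{i\})-d(Z\setminus\{i\})=v_i(T\setminus\{i\}).
\]
In an $\alpha$-settled outcome,
\begin{equation}\label{eq:rules}
b_i\le p_i\le\lambda_i\quad(i\in T),\qquad \lambda_i\le\alpha b_i\quad(i\in Z).
\end{equation}
So a user loses if its load is below its bid, and wins if its load exceeds $\alpha$ times its bid.

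Sums and products of loss functions are loss functions. So is $(|Z\cap A|-\mu)_+$ for a fixed set $A$ and $\mu\ge0$, where $x_+=\max\{x,0\}$. The next lemma lets one loss function conceal another.

\begin{lem}\label{lem:mask}
Let $f$ and $\Phi$ be loss functions, with $\Phi$ integer-valued, and let $\Lambda\ge f(U)$. Then
\[
d(Z)=\begin{cases}f(Z)&\text{if }\Phi(Z)=0,\\ \Lambda|Z|^2\Phi(Z)&\text{otherwise}\end{cases}
\]
is a loss function. We call it $f$ \emph{masked by} $\Phi$ with constant $\Lambda$.
\end{lem}

\begin{proof}
Monotonicity holds because $d\ge\Lambda\ge f(U)$ wherever $\Phi>0$. For supermodularity, fix $Z$ and distinct $i,j\notin Z$. Put $Y=Z\cup\{i,j\}$ and $z=|Z|$. If $\Phi(Y)=0$, then $d=f$ on all subsets of $Y$, and we are done.

Otherwise write $d=\Lambda|\cdot|^2\Phi+g$, where $0\le g\le\Lambda$. The second difference of $g$ at $(Z,i,j)$ is at least $-2\Lambda$. Since $\Phi(Z\cup\{i\})+\Phi(Z\cup\{j\})\le\Phi(Y)+\Phi(Z)$, the second difference of $|\cdot|^2\Phi$ is at least
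\[
(2z+3)\Phi(Y)-(2z+1)\Phi(Z)\ge2\Phi(Y)\ge2.
\]
So the second difference of $d$ is non-negative.
\end{proof}

\subsection{Design of the Instance}

Fix positive integers $\alpha,\mu,M$ with
\[
\Delta:=2\alpha(\mu+1)+1\le M,
\]
and integers $h>L\ge\Delta$. The instance is built from three integer-valued loss functions:
\begin{itemize}
\item a \emph{barrier} $\phi(A)$, defined for $A\subseteq[M]$;
\item two \emph{couplings} $\kappa_0(A,B)\le L-\Delta$ and $\kappa(A,B)\le M^2$, defined for $A,B\subseteq[M]$. They are loss functions on the disjoint union of two copies of $[M]$.
\end{itemize}
Let $K$ be the least integer with $2^K>\alpha(2\alpha hM+1)$, and put $\Lambda=2^{K+1}M^2$.

The users form layers $0,1,\ldots,K$, each a copy of $[M]$, together with a \emph{sensor} $s$ and a \emph{relay} $r$. Users in layer $0$ are called \emph{keys}. For a set $Z$ of users, $Z_t\subseteq[M]$ is its part in layer $t$, and $\one_s,\one_r$ indicate whether $s,r\in Z$. Define the loss functions $\Phi(Z)=\sum_{t=1}^K\phi(Z_t)$ and
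\begin{align*}
f(Z)={}&\Delta|Z_0|+\kappa_0(Z_0,Z_1)+\sum_{t=1}^{K-1}2^t\kappa(Z_t,Z_{t+1})\\
&+2^K\one_s\,(|Z_K|+\one_r)+2\alpha h\,\one_r|Z_0|.
\end{align*}
A \emph{ladder} is any loss function $d$ such that $d=f$ where $\Phi=0$, and $d\ge\Lambda$ elsewhere.

For each $H\subseteq[M]$ we use the bid profile $b(H)$ of Table~\ref{tab:bids}. Only the bids of the keys depend on $H$.

\begin{table}[h]
\caption{The Bid Profile $b(H)$}\label{tab:bids}
\centering
\begin{tabular}{l l}
\hline
User & Bid\\
\hline
Key in $H$ & $h$\\
Key outside $H$ & $1$\\
User in layer $t\ge1$ & $(\mu+1)2^t$\\
Sensor $s$ & $(\mu+2)2^K$\\
Relay $r$ & $2\alpha hM+1$\\
\hline
\end{tabular}
\end{table}

Since $2^K>2\alpha^2hM+\alpha$ and $5\le\Delta\le M$, we have
\begin{equation}\label{eq:Lambda}
\begin{aligned}
f(U)&\le2^K(M^2+M+3)<\Lambda,\\
\alpha\textstyle\sum_i b_i(H)&\le2^K(M^2+M+2)<\Lambda.
\end{aligned}
\end{equation}
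In particular, both $f+\Lambda\Phi$ and $f$ masked by $\Phi$ with constant $\Lambda$ are ladders. To reach exactly $n$ users, we add dummy users who bid $1$ and have no effect on $d$. They are ignored below.

We say that a pair $P,I\subseteq[M]$ \emph{opens} the ladder if the following hold.
\begin{enumerate}
\item[(O1)] $\phi(I)=0$ and $|I|\ge\Delta$.
\item[(O2)] $\kappa_0(P,I)=\kappa(I,I)=0$. For every $u\notin I$, both $\kappa_0(P,\{u\})$ and $\kappa(I,\{u\})$ are at least $\Delta$.
\item[(O3)] $\kappa(I,B)-\kappa(I\setminus\{u\},B)\le\mu$ whenever $u\in I$ and $\phi(B)=0$.
\end{enumerate}
Informally, rejecting $I$ in one layer forces the platform to hire everyone outside $I$ in the next layer, and the next layer pushes back only weakly. Bids double from layer to layer. The top layer is then strong enough to act on all the keys through the sensor and the relay.

\subsection{Properties of the Instance}

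\begin{lem}\label{lem:rigid}
Let $Z$ be the set of losers in an $\alpha$-settled outcome for a ladder at the profile $b(H)$.
\begin{enumerate}
\item[(a)] $\Phi(Z)=0$.
\item[(b)] If $s$ wins, then $|Z_K|>\mu$, and every key wins and has load at most $3\alpha h$. If $s$ loses, then every key has load in $[\Delta,L]$.
\item[(c)] If $(P,I)$ opens the ladder and $H=P$, then $s$ wins.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Supermodularity, \eqref{eq:rules} and \eqref{eq:Lambda} give $d(Z)\le\sum_{i\in Z}\lambda_i<\Lambda$. So $\Phi(Z)=0$.

It follows that the load of $i$ can be computed from $f$ whenever $\Phi(Z\cup\{i\})=0$. This covers every loser, every key, and the users $s$ and $r$.

(b) The relay has load $2^K\one_s+2\alpha h|Z_0|$. If $s$ loses, this exceeds $\alpha b_r$, so $r$ wins. If $s$ wins, it is less than $b_r$, so $r$ loses.

The load of a key is $2\alpha h\one_r$ plus a number in $[\Delta,L]$. This proves the claim when $s$ loses. When $s$ wins, the load of a key lies in $(2\alpha h,3\alpha h)$, so the key wins. Moreover, $(\mu+2)2^K=b_s\le\lambda_s=2^K(|Z_K|+1)$, so $|Z_K|>\mu$.

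(c) Suppose that $s$ loses. By (b), the keys in $P$ lose, because $L<h$. The other keys win, because $\Delta>\alpha$. Thus $Z_0=P$. We show by induction that $Z_t=I$ for $t=1,\ldots,K$.

Suppose that some $u\notin I$ belongs to $Z_t$. By (O2) and supermodularity, the coupling with layer $t-1$ alone gives it load at least $2^{t-1}\Delta>\alpha(\mu+1)2^t$. This contradicts \eqref{eq:rules}. Hence $Z_t\subseteq I$.

Now let $u\in I$. Then $\phi(Z_t\cup\{u\})=0$ by (O1), so the load of $u$ in layer $t$ can be computed from $f$. By (O2), the coupling with layer $t-1$ contributes zero. If $t<K$, the coupling with layer $t+1$ contributes at most $2^t\mu$, by (a), (O3) and supermodularity. If $t=K$, the sensor term contributes $2^K$. In both cases the load is below the bid $(\mu+1)2^t$, so $u$ loses. Hence $Z_t=I$.

Finally, $\lambda_s\ge2^K|I|\ge2^K\Delta>\alpha b_s$. This contradicts the assumption that $s$ loses.
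\end{proof}

So far we have not used truthfulness. It enters in the next lemma, which carries the conclusion of Lemma~\ref{lem:rigid}(c) to a profile that contains no information about $P$ or $I$.

\begin{lem}\label{lem:erase}
Run an $\alpha$-settled mechanism on a ladder that is opened by $(P,I)$. Let $\pi(H)$ be the probability that $s$ wins at $b(H)$.
\begin{enumerate}
\item[(a)] If the mechanism is deterministic and truthful, then $\pi(\emptyset)=1$.
\item[(b)] If it is truthful in expectation, $|P|=N$ and $h\ge L(6\alpha)^N$, then $\pi(\emptyset)\ge\frac12(6\alpha)^{-N}$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:rigid}(c), $\pi(P)=1$. Let $u\in H$ and $H'=H\setminus\{u\}$. Suppose that key $u$ has true cost $1$ and that the other users bid as in $b(H)$.

If $u$ bids $h$, its utility is never negative. By Lemma~\ref{lem:rigid}(b) and \eqref{eq:rules}, its utility is at least $h-1$ whenever $s$ wins. If $u$ bids $1$, the profile is $b(H')$. Its payment is then at most its load. So its utility is at most $3\alpha h$ when $s$ wins, and at most $L-1$ when $s$ loses.

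(a) Since $L-1<h-1$, truthfulness shows that $\pi(H)=1$ implies $\pi(H')=1$. Remove the elements of $P$ one at a time.

(b) Truthfulness in expectation gives
\[
3\alpha h\,\pi(H')+L\ge(h-1)\pi(H),
\]
and hence $\pi(H')\ge\pi(H)/(6\alpha)-L/(3\alpha h)$. After $N$ steps,
\[
\pi(\emptyset)\ge(6\alpha)^{-N}-\frac65\cdot\frac{L}{3\alpha h}\ge\frac12(6\alpha)^{-N}.
\]
\end{proof}

\subsection{Query Lower Bounds}

We now choose a barrier and a coupling that hide $I$. For $a,w\ge0$, let
\[
\psi(a,w)=(a+w)^2-(a-w)_+^2.
\]
Its partial derivatives are $2w+2\min\{a,w\}$ and $2a+2\max\{a,w\}$. They are non-negative and non-decreasing in both arguments. Also, $\psi(a,w)=0$ if and only if $w=0$. For $I\subseteq[M]$, we therefore have the loss functions
\begin{equation}\label{eq:hidden}
\begin{aligned}
\phi(A)&=(|A|-\mu)_+\,\psi(|A\cap I|,|A\setminus I|),\\
\kappa(A,B)&=(|A|-\mu)_+\,|B\setminus I|.
\end{aligned}
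\end{equation}
Say that a set $Z$ of users \emph{exposes} $I$ if $|Z_t|>\mu$ and $|Z_t\cap I|>|Z_t|/2$ for some $t\ge1$.

\begin{lem}\label{lem:hide}
Let $M\ge48\alpha\mu$. Take $\phi,\kappa$ from \eqref{eq:hidden}, and let $d$ be $f$ masked by $\Phi$ with constant $\Lambda$.
\begin{enumerate}
\item[(a)] If $|I|\ge M/8$, then (O1), (O3) and the conditions on $\kappa$ in (O2) hold.
\item[(b)] If $s$ wins in an $\alpha$-settled outcome at a profile $b(H)$, then the set of losers exposes $I$.
\item[(c)] If $Z$ does not expose $I$, then $d(Z)$ is unchanged when $I$ is replaced by $\emptyset$ in \eqref{eq:hidden}.
\item[(d)] Let $I$ contain each element independently with probability $1/4$. Then $\Pr[|I|<M/8]\le1/4$, and a fixed set $Z$ exposes $I$ with probability at most $Ke^{-\mu/8}$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $\phi(A)=0$ if and only if $|A|\le\mu$ or $A\subseteq I$.

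(a) We have $\Delta+\mu\le6\alpha\mu\le|I|$. This gives (O1), and it gives $\kappa(I,\{u\})=|I|-\mu\ge\Delta$ for $u\notin I$. Clearly $\kappa(I,I)=0$. If $\phi(B)=0$, then $|B\setminus I|\le\mu$, which gives (O3).

(b) By Lemma~\ref{lem:rigid}, $|Z_K|>\mu$ and $\phi(Z_K)=0$. So $Z_K\subseteq I$.

(c) For every $t\ge1$ we have $\phi(Z_t)=(|Z_t|-\mu)_+|Z_t|^2$, so $\Phi(Z)$ is unchanged. If $\Phi(Z)>0$, then $d(Z)$ depends only on $\Phi(Z)$ and $|Z|$. If $\Phi(Z)=0$, then $|Z_t|\le\mu$ for all $t\ge1$, and every term $\kappa(Z_t,Z_{t+1})$ vanishes.

(d) Hoeffding's inequality gives $\Pr[|I|<M/8]\le e^{-M/32}\le1/4$ and $\Pr[|Z_t\cap I|>|Z_t|/2]\le e^{-|Z_t|/8}$. Take a union bound over $t$.
\end{proof}

\begin{thm}\label{thm:det}
There is a constant $c>0$ such that the following holds for all large $n$ and all $q\ge1$. Suppose that a deterministic mechanism is truthful, is $\alpha$-settled, and makes at most $q$ value queries, on all $n$-user instances whose values and bids are integers at most $n^{12}$. Then
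\[
\alpha\ge\frac{c\,n}{\log n\,\log(qn)}.
\]
\end{thm}

\begin{proof}
Rounding $\alpha$ up to an integer costs at most a factor of two. Put
\[
M=\lfloor n/(10\log_2n)\rfloor,\qquad\mu=\lceil8\ln(4n(q+2))\rceil.
\]
It suffices to derive a contradiction from $48\alpha\mu\le M$.

Use \eqref{eq:hidden} together with
\begin{equation}\label{eq:plainkeys}
\kappa_0(A,B)=\Delta|A\cap B|,\quad L=\Delta(M+1),\quad h=L+1.
\end{equation}
Let $d_I$ be $f$ masked by $\Phi$ with constant $\Lambda$. We have $h\le M^2$ and $2^K\le2M^5$. So the ladder has $(K+1)M+2\le n$ users. Its bids are below $\Lambda\le4M^7$, and its values are at most $\Lambda n^2KM^3\le n^{12}$. If $|I|\ge M/8$, then $([M]\setminus I,I)$ opens the ladder, by Lemma~\ref{lem:hide}(a) and the form of $\kappa_0$.

Run the mechanism on $d_\emptyset$ at the profile $b(\emptyset)$. Form a list consisting of $U$, the complements of the queried sets, and the final set of losers. The list has at most $q+2$ members, and $(q+2)Ke^{-\mu/8}\le1/4$. By Lemma~\ref{lem:hide}(d), there is a set $I$ with $|I|\ge M/8$ that no member of the list exposes.

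By Lemma~\ref{lem:hide}(c), the mechanism receives the same answers on $d_I$ as on $d_\emptyset$. It therefore returns the same losers, and they do not expose $I$. But $s$ wins on $d_I$ by Lemma~\ref{lem:erase}(a). This contradicts Lemma~\ref{lem:hide}(b).
\end{proof}

For randomized mechanisms, Lemma~\ref{lem:erase}(b) loses a factor $6\alpha$ for each key whose bid is lowered. We compensate by using a short set $P$ and hiding it as well.

\begin{thm}\label{thm:rand}
There are constants $c,C>0$ such that the following holds for all large $n$ and all $q\ge1$. Suppose that a randomized mechanism is truthful in expectation, and that on every run it is $\alpha$-settled and makes at most $q$ value queries. Suppose this holds on all $n$-user instances whose values and bids are integers at most $n^{C\log(qn)}$. Then
\[
\alpha\ge\frac{c\,n}{\log^2n\,\log^2(qn)}.
\]
\end{thm}

\begin{proof}
Suppose that the bound fails for a small constant $c$, and round $\alpha$ up to an integer. Put
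\begin{gather*}
N=\lceil\log_2(8(q+2))\rceil,\qquad\eta=(6\alpha)^{-N},\\
\mu=\lceil8\ln(8n(q+2)/\eta)\rceil,\qquad M=48\alpha\mu.
\end{gather*}
For $P,I\subseteq[M]$ with $|P|=N$, consider the loss function
\[
g(A,B)=\Delta\cdot\one[P\subseteq A]\cdot|B\setminus I|.
\]
Let $\kappa_0$ be $g$ masked by $(|A|-N)_+$ with constant $\Delta M$. Then $\kappa_0\le4\Delta M^4\le M^5/2$, so we may take $L=M^5$ and $h=L(6\alpha)^N$. Take $\phi,\kappa$ from \eqref{eq:hidden}, and let $d_{P,I}$ be $f$ masked by $\Phi$ with constant $\Lambda$.

Both $\mu$ and $K$ are $O(N\log n)$. So the ladder has $O(\alpha N^2\log^2n)$ users, which is at most $n$ if $c$ is small. Its values and bids are $n^{O(N)}$. Since $\kappa_0(P,B)=\Delta|B\setminus I|$, the pair $(P,I)$ opens the ladder whenever $|I|\ge M/8$.

Choose $P$ uniformly among the $N$-element sets. Independently, choose $I$ as in Lemma~\ref{lem:hide}(d). Run the mechanism on $d_{P,I}$ at $b(\emptyset)$. By Lemmas~\ref{lem:erase}(b) and~\ref{lem:hide}, the losers expose $I$ with probability at least $\frac34\cdot\frac12\eta=\frac38\eta$.

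For an upper bound, let $d_*$ be the ladder built in the same way with $g=0$ and $I=\emptyset$. If $Z$ does not expose $I$ and $Z_0\ne P$, then $d_{P,I}(Z)=d_*(Z)$. This follows from Lemma~\ref{lem:hide}(c), because $\kappa_0$ uses $g$ only when $|Z_0|\le N$, and there $g=0$ unless $Z_0=P$.

Fix the coins of the mechanism, run it on $d_*$ at $b(\emptyset)$, and form the list of at most $q+2$ sets as in the previous proof. The list is independent of $(P,I)$. Some member exposes $I$ with probability at most $(q+2)Ke^{-\mu/8}\le\eta/8$. Since $M\ge12\alpha N$, some member has $Z_0=P$ with probability at most
\[
(q+2)\binom MN^{-1}\le(q+2)(12\alpha)^{-N}\le\eta/8.
\]
If neither event occurs, the run on $d_{P,I}$ is identical and its losers do not expose $I$. So they expose $I$ with probability at most $\eta/4$, a contradiction.
\end{proof}

\subsection{Discussion}

By Theorem~\ref{thm:det}, any constant $\alpha$ requires $\exp(\Omega(n/\log n))$ value queries, and $\alpha=n^{1-\epsilon}$ requires $\exp(\Omega(n^{\epsilon}/\log n))$. On the same instances, local search attains $\alpha=1$ with polynomially many queries. The restriction to value queries matters, because demand queries suffice to compute VCG.

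Tolerating slightly bad users does not help. Suppose that a truthful, individually rational and $\alpha$-saturated mechanism for general value functions guarantees only $p_i\le\beta\,v_i(T\setminus\{i\})$, where $\beta\ge1$. Running it on $v/\beta$ gives an $\alpha\beta$-settled mechanism for $v$. So Theorems~\ref{thm:det} and~\ref{thm:rand} bound the product $\alpha\beta$. In particular, a deterministic truthful and individually rational auction that makes polynomially many value queries and keeps the stopping guarantee of M-Sensing must sometimes pay a winner $\Omega(n/\log^2n)$ times its marginal value.

\section{Linear Task Values}

We next show that hardness persists when the mechanism sees the whole instance. Call an instance \emph{pairwise} if it is linear, every task has value $1$, and every task is performed by at most two users.

In such an instance, $d(Z)$ counts the tasks all of whose users lie in $Z$. Hence the pairwise instances correspond to the multilinear polynomials of degree at most two in the indicators $\one[i\in Z]$, with non-negative integer coefficients and no constant term. The number of tasks is the sum of the coefficients. All instances in this section have polynomially many tasks and polynomially bounded integer bids, so local search finds a $1$-settled outcome in polynomial time.

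For a graph $G$ on $[M]$, let $e(A)$ be the number of edges inside $A$. Let $e(A,B)$ be the number of adjacent ordered pairs in $A\times B$.

\subsection{Exact Saturation}

\begin{thm}\label{thm:np}
Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time mechanism is truthful and $1$-settled on all pairwise instances.
\end{thm}

\begin{proof}
We decide whether a graph $G$ on $[M]$ has an independent set of size $k\ge1$. The users are a layer $0$ of keys, a layer $1$ of vertex users, a sensor $s$ and a relay $r$. Both layers are copies of $[M]$. With $W=4M+4$, let
\begin{align*}
d(Z)={}&2|Z_0|+2|Z_0\cap Z_1|+(W+2)\,e(Z_1)\\
&+W\one_s|Z_1|+(W-2)\one_s\one_r+4\,\one_r|Z_0|.
\end{align*}
Vertex users bid $W+1$, the sensor bids $kW-1$, and the relay bids $W-3$. Keys in $H$ bid $5$, and the other keys bid $1$.

Consider any $1$-settled outcome at such a profile. The set $Z_1$ is independent, since two adjacent losers would have loads of at least $W+2$. The relay has load at least $W-2$ if $s$ loses, and at most $4M=W-4$ if $s$ wins. So $r$ wins if and only if $s$ loses. This leaves two cases.
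\begin{itemize}
\item If $s$ loses, every key has load in $[2,4]$.
\item If $s$ wins, every key has load at least $6$ and wins. Also $kW-1\le\lambda_s=W|Z_1|+W-2$, so $|Z_1|\ge k$.
\end{itemize}

Let $I$ be an independent set of size $k$, and take $H=[M]\setminus I$. Suppose that $s$ loses. Then $Z_0=H$. A vertex user outside $I$ has load at least $W+2$, so it wins. A vertex user in $I$ then has load exactly $W$, so it loses. Thus $\lambda_s\ge kW>b_s$, a contradiction. Hence $s$ wins at $H$.

Now suppose that $s$ wins at some $H$, and let $u\in H$. If key $u$ has cost $1$, it obtains utility at least $4$ by bidding $5$. If $s$ lost at $H\setminus\{u\}$, bidding $1$ would give it at most $3$. So truthfulness forces $s$ to win at $H\setminus\{u\}$, and by induction at $H=\emptyset$.

We therefore run the mechanism once, at $H=\emptyset$. The set $Z_1$ it returns is independent, and $|Z_1|\ge k$ if and only if $G$ has an independent set of size $k$.
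\end{proof}

\subsection{Approximate Saturation}

We use the \emph{planted clique conjecture} in the following form. For every fixed $\delta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes with constant advantage between the random graph $G(M,1/2)$ and the same graph with a clique planted on a random set of $\lceil M^{1/2-\delta}\rceil$ vertices. By taking complements, we may plant an independent set instead.

\begin{thm}\label{thm:pc}
Assume the planted clique conjecture, and fix $\epsilon\in(0,1/2)$. No deterministic polynomial-time mechanism is truthful and $n^{1/2-\epsilon}$-settled on all pairwise instances.
\end{thm}

\begin{proof}
Given a graph $G$ on $[M]$, put
\[
n=\lceil10M\log_2M\rceil,\quad\alpha=\lceil n^{1/2-\epsilon}\rceil,\quad\mu=\lceil3\log_2M\rceil.
\]
Build the ladder $d=f+\Lambda\Phi$ from $\phi(A)=e(A)$, $\kappa(A,B)=e(A,B)$ and \eqref{eq:plainkeys}. For large $M$ we have $48\alpha\mu\le M$, and again $2^K\le2M^5$. So the ladder has at most $n$ users, and it is a pairwise instance of polynomial size. Run the mechanism at $b(\emptyset)$. Accept if $Z_K$ is an independent set of $G$ with more than $\mu$ vertices.

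With probability $1-o(1)$, the graph $G(M,1/2)$ has no such set, and we reject.

Now let $G$ have a planted independent set $I$ of size $k=\lceil M^{1/2-\epsilon/2}\rceil$. Note that $\Delta=o(k)$. With probability $1-o(1)$, every $u\notin I$ has at least $k/3\ge\Delta$ neighbours in $I$, and every independent set disjoint from $I$ has at most $\mu$ vertices. We check that $([M]\setminus I,I)$ then opens the ladder. Conditions (O1) and (O2) are immediate. For (O3), let $B$ be independent and $u\in I$. The difference in (O3) is the number of neighbours of $u$ in $B$. These form an independent set disjoint from $I$, so there are at most $\mu$ of them.

By Lemma~\ref{lem:erase}(a), $s$ wins at $b(\emptyset)$. By Lemma~\ref{lem:rigid}, $Z_K$ is independent and $|Z_K|>\mu$, so we accept. This contradicts the conjecture with $\delta=\epsilon/2$.
\end{proof}

\section{Conclusion}

We asked how much of the greedy stopping guarantee an efficient truthful auction can keep once it removes its bad users. For submodular values given by value queries, the best factor is $n$ up to polylogarithmic terms. This holds for deterministic mechanisms, and for mechanisms that are truthful in expectation and settled on every run. The failure of SMART therefore cannot be repaired in a way that keeps both guarantees for general value functions.

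Three questions remain open. For linear task values, our lower bound is conditional and reaches only $n^{1/2-\epsilon}$, while the upper bound is $n$. Our proofs use the definition of a bad user in terms of its payment, and they do not cover the weaker requirement that each winner's \emph{bid} be at most its marginal value. Finally, our bounds concern individual users, and they do not determine the welfare or platform utility that an efficient truthful auction without bad users can guarantee.

\end{document}
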